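# Sets of Coherent Conditional Lower Previsions Are Universal on Four Outcomes, but Not on Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The coherent lower previsions on a finite set of gambles on a finite possibility space form a polytope. We determine how much of this survives when gambles may be contingent on events. With four outcomes and one nontrivial conditioning event, every compact semialgebraic set is the bijective affine image of a face of the set of coherent assessments, for a suitable finite set of gambles. The convex hull of the coherent assessments can therefore have a continuum of extreme points and can lack a semidefinite representation. Deciding whether a linear inequality has a coherent solution is complete for the existential theory of the reals. Without conditioning, the construction yields every polytope as a face, up to affine isomorphism. With three outcomes, semialgebraic universality fails and the decision problem takes polynomial time. We also identify the families of conditioning events that always give a polytope.

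## 1 INTRODUCTION

Suppose that a subject states supremum buying prices for finitely many gambles on a finite possibility space. Quaeghebeur (2010) described her coherent choices, which form a polytope, in two ways: by finitely many linear constraints and by finitely many extreme coherent lower previsions. He found regular patterns for large sets of gambles on three outcomes. He closed by suggesting that a similar finitary criterion can be derived for contingent gambles, which are called off unless some event occurs.

A *given* conditional assessment can indeed be tested by linear programming (Walley et al. 2004). The *set* of all coherent ones is another matter. It is well known that it need not be convex. Still, one could hope that its convex hull, which is all that matters for extreme points and linear optimization, stays manageable on a small possibility space. In this paper, we show that

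(a) with four outcomes and one nontrivial conditioning event, every compact semialgebraic set is the bijective affine image of a face of such a set, and linear optimization is $\exists\mathbb R$-complete, i.e., as hard as deciding whether a polynomial system has a real solution;

(b) with four outcomes and no conditioning, every polytope with $k$ facets is affinely isomorphic to a face of Quaeghebeur's polytope for $O(k^2)$ gambles, and this order is optimal;

(c) with three outcomes and any conditioning events, the universality in (a) fails and linear optimization takes polynomial time; and

(d) a family of conditioning events gives a polytope for all choices of gambles iff its incidence graph is a forest.

Later work on the unconditional polytope includes more efficient constraint generation and correction procedures (Quaeghebeur 2015) and, for the indicators of all events, a description of the facets of the associated cone (Studený & Kratochvíl 2022). On the set of *all* gambles, De Bock & De Cooman (2015) used Minkowski decomposition to show that extreme lower previsions are simple for three outcomes and abundant for four. Our proof of (c) adapts their idea. For conditional previsions, Biazzo & Gilio (2007) established a connectedness property.

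The closest complexity result we know of is that of Mossé et al. (2021): the logic of comparative conditional probability is $\exists\mathbb R$-complete. There, the possibility space grows with the input and comparisons between conditional probabilities can be imposed at will. Here, the space is fixed and coherence is the only constraint. Our statements are modeled on the universality theorems of Mnëv (1988) and De Loera & Onn (2006).

**Overview** In Section 2, we build the required face step by step. In Section 3, we derive the consequences and show where they stop. Conclusions follow.

**Notation** The possibility space $\Omega$ is finite, a gamble is a real function on it, and $I_\omega$ is the indicator of the outcome $\omega$. A contingent gamble $g|A$ consists of a gamble $g$ and a nonempty conditioning event $A$; we write $g$ for $g|\Omega$. A *domain* $\mathcal K$ is a nonempty finite set of contingent gambles, and an *assessment* is a vector $\underline P$ in $\mathbb R^{\mathcal K}$. A set is semialgebraic if it is defined by a finite Boolean combination of polynomial inequalities.

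## 2 UNIVERSAL FACE CONSTRUCTION

We first recall coherence and a way to produce faces (§2.1), and put semialgebraic sets in a normal form (§2.2). We then encode that normal form in a credal set (§2.3–§2.5) and show that a face forces this encoding (§2.6).

### 2.1 COHERENCE, FACES & WITNESSES

A *full conditional probability* $P$ assigns a mass function $P(\cdot|A)$ on $A$ to each nonempty event $A$, such that
$$P(\omega|A)=P(\omega|A')\,P(A'|A)\qquad\text{whenever }\omega\in A'\subseteq A.$$
We write $P(g|A)$ for the expectations and call $P(\cdot|\Omega)$ *the* mass function of $P$. Every mass function arises in this way: condition it where possible and use uniform distributions elsewhere.

We use coherence in the sense of Williams (2007), which on finite spaces agrees with that of Walley (1991). By Williams's envelope theorem, it can be defined as follows.

*Definition 1.* An assessment $\underline P$ on $\mathcal K$ is coherent iff it is the lower envelope of a nonempty finite set $\mathcal M$ of full conditional probabilities: $\underline P(g|A)=\min_{P\in\mathcal M}P(g|A)$ for all $g|A$ in $\mathcal K$. ◁

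At most $|\mathcal K|$ members of $\mathcal M$ are needed, so the set $\mathcal C(\mathcal K)$ of coherent assessments is compact and semialgebraic. A *face* of it is the possibly empty subset on which some linear inequality valid on $\mathcal C(\mathcal K)$ is tight.

As a toy example, let $\Omega=\{a,b,c\}$ and $A=\{a,b\}$. Assess lower and upper probabilities of $a$, of $A$, and of $a$ given $A$. The face on which lower and upper values coincide is the saddle surface $P(a)=P(a|A)P(A)$. So conditioning can express a product. To express arbitrarily many products on a fixed space, we must coordinate many members of $\mathcal M$.

A *block* is a finite set $G$ of gambles with a common conditioning event $A$. Its *defect* is
$$\Delta_G(\underline P):=\underline P\Big(\sum_{g\in G}g\,\Big|\,A\Big)-\sum_{g\in G}\underline P(g|A).$$
A *witness* for $G$ is a $P$ in $\mathcal M$ with $P(g|A)=\underline P(g|A)$ for all $g$ in $G$. The following fact is standard.

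*Lemma 1 (Witnesses).* Let $\underline P$ be the lower envelope of $\mathcal M$ on a domain containing the members of $G$ and their sum. Then $\Delta_G(\underline P)\ge0$, with equality iff $G$ has a witness. ◁

*Proof.* The defect is the minimum over $\mathcal M$ of $\sum_{g\in G}\big(P(g|A)-\underline P(g|A)\big)$, and all these terms are nonnegative. ∎

### 2.2 REDUCTION TO PRODUCT SYSTEMS

*Definition 2.* A *product system* consists of linear forms $e_1,\dots,e_E$ and $u_t,v_t,w_t$ ($1\le t\le T$) on $\mathbb R^n$, with $e_1=x_1-x_n$, such that all points of
$$\Pi:=\Big\{x\ge0:\ \sum_jx_j=1,\ e_1(x)=\dots=e_E(x)=0\Big\}$$
satisfy
$$x_1=x_n=\tfrac14\qquad\text{and}\qquad\sum_jjx_j=X_0:=\tfrac{n+1}2.\tag{1}$$
Its solution set is $\Sigma:=\{x\in\Pi: u_t(x)v_t(x)=w_t(x)\text{ for all }t\}$. ◁

*Lemma 2 (Normal form).* Every compact semialgebraic set $S$ is the bijective affine image of the solution set of a product system. The system and the map can be taken rational if $S$ is defined by weak polynomial inequalities with rational coefficients, combined by 'and' and 'or'. If $S$ is a polytope with $k\ge2$ facets, we can take $T=0$ and $n,E=O(k)$. ◁

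*Proof.* *Step 1.* A closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities (Bochnak et al. 1998, Thm. 2.7.2). So $S=\{\Phi\ge0\}$, where $\Phi$ is built from the coordinates by affine operations, products, and maxima. Introduce a variable for each intermediate result, and express $z=\max\{u,v\}$ as
$$z\ge u,\qquad z\ge v,\qquad(z-u)(z-v)=0.$$
The new variables are continuous functions of the old ones, so all variables can be confined to bounded intervals without losing any point of $S$. We obtain linear constraints and equations $uv=w$ between affine functions. Their solution set projects bijectively onto $S$.

*Step 2.* Add slack variables and rescale, so that the only inequalities are $y\in[0,1]^r$. Put
$$z:=\frac{(y,1-y)}{4r},\qquad x:=\big(\tfrac14,\ z_1,\dots,z_{2r},\ z_{2r},\dots,z_1,\ \tfrac14\big).$$
This identifies the cube with the nonnegative part of an affine subspace on which $\sum_jx_j=1$ and (1) hold. Rewrite all constraints in terms of $x$ and add the equations of this subspace, starting with $e_1$. Finally, replace constants by multiples of $\sum_jx_j$.

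For a polytope, skip Step 1, take the $k$ rescaled facet slacks as $y$, and discard linearly dependent equations. ∎

We now fix a product system and an integer $H\ge2$ that bounds $n$, $E$, $T$, and the absolute values of its coefficients. The construction has a parameter $\varepsilon\in(0,1]$. We write $O(\varepsilon)$ for quantities of absolute value at most $\varepsilon H^\kappa$, uniformly for $x$ in $\Pi$, where $\kappa$ is an absolute constant. It will suffice that the quantities so denoted are smaller than $1/4$ in absolute value. So we take $\varepsilon:=H^{-\kappa'}$ for a large enough absolute integer constant $\kappa'$.

### 2.3 ENCODING PRODUCTS IN A CHAIN

Put
$$N:=4T+2,\qquad m:=N+E,\qquad\theta:=\Big(X_0+1+\varepsilon\tfrac{N(N+3)}2\Big)^{-1},\qquad\eta:=\theta\varepsilon,\qquad\sigma_i:=i+\tfrac12.$$

The points $\rho_k:=(k(k+1)/2,\,k)$ form a convex chain in the $(\xi,\zeta)$-plane, with edges $\rho_k-\rho_{k-1}=(k,1)$. At $\rho_k$,
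$$\xi-\sigma_i\zeta=\tfrac12\big((k-i)^2-i^2\big).\tag{2}$$

We perturb the points with even index $k\le N$ to points $(\xi_k,\zeta_k)$ that depend on $x$. For $k=0$ and $k=N$, keep $\rho_k$. For $i=4t-1$, where $1\le t\le T$, put $\mu_i:=(1-i^2)/2$ and
$$\begin{aligned}
\zeta_{i-1}&:=i-1,&\xi_{i-1}&:=\sigma_i\zeta_{i-1}+(\mu_i+\varepsilon v_t)(1-\eta\zeta_{i-1}),\\
\zeta_{i+1}&:=i+1+\varepsilon u_t,\quad&\xi_{i+1}&:=\sigma_i\zeta_{i+1}+(\mu_i+\varepsilon v_t)(1-\eta\zeta_{i+1})+\eta\varepsilon^2(u_tv_t-w_t).
\end{aligned}\tag{3}$$
The two terms in $u_tv_t$ in the last expression cancel, so *all these coordinates are affine in $x$*. By (2), $(\xi_k,\zeta_k)=\rho_k+O(\varepsilon)$.

For odd $k<N$, define $\ell_k$ and $\ell_{k+1}$ by
$$(\xi_{k+1},\zeta_{k+1})-(\xi_{k-1},\zeta_{k-1})=\ell_k\cdot(k,1)+\ell_{k+1}\cdot(k+1,1).$$
The determinant of this system is $-1$, so $\ell_k=1+O(\varepsilon)>0$ on $\Pi$ for all $k\le N$. Write these functions as linear forms, using $\sum_jx_j=1$, and append $\ell_{N+k}:=e_k$ for $1\le k\le E$.

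The coefficients of $\ell_1,\dots,\ell_m$ are bounded in absolute value by an integer $C$ that is polynomial in $H$ and independent of $\varepsilon$. Add $4Ce_1$ to each of these forms, and from now on write $\ell_i(x)=\sum_j\alpha_{ij}x_j$ for the result. This changes no value on $\Pi$. Since $\ell_{N+1}=(1+4C)e_1$, the equations $\ell_{N+1}=\dots=\ell_m=0$ remain equivalent to $e_1=\dots=e_E=0$. What we gain is that
$$L_{ij}(x):=\sum_{k=1}^j\alpha_{ik}x_k\ge0\qquad(x\in\Pi,\ 1\le i\le m,\ 0\le j\le n).\tag{4}$$
Indeed, for $1\le j<n$ this sum is at least $4Cx_1-C=0$, and for $j=n$ it is $\ell_i(x)$.

### 2.4 A GRID OF MASS FUNCTIONS

Let $\Omega:=\{a,b,c,d\}$. We identify a mass function $p$ with the point $(p_a,p_b,p_d)$ of $\mathbb R^3$, whose coordinates we call $X,Y,Z$. Linear forms in these coordinates are gambles that vanish at $c$. In particular, $W:=X+Y+Z$ is the gamble $1-I_c$.

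We build a polyhedral surface whose facet directions are fixed while its edge lengths vary with $x$, as in McMullen's (1973) type cones. For $0\le i\le m$, define the directions
$$s_{ij}:=(j,1,0)+\varepsilon\sum_{k=1}^i\alpha_{kj}\cdot(k,0,1)\qquad(1\le j\le n)$$
and the grid points
$$q_{ij}=q_{ij}(x):=\sum_{k=1}^jx_k\,s_{ik}\qquad(0\le j\le n).$$
We call $i$ the column and $j$ the row. Row $0$ lies at the origin, and for all $x$ in $\mathbb R^n$,
$$q_{ij}-q_{i,j-1}=x_j\,s_{ij},\qquad q_{ij}-q_{i-1,j}=\varepsilon L_{ij}(x)\cdot(i,0,1).\tag{5}$$
For $x$ in $\Pi$, the last row carries a small copy of our chain:
$$q_{kn}=(X_0+\varepsilon\xi_k,\ 1,\ \varepsilon\zeta_k)\quad(k\le N\text{ even}),\qquad q_{Nn}=\dots=q_{mn},\qquad W(q_{Nn})=1/\theta.\tag{6}$$

For $0\le i\le m+1$ and $1\le j\le n$, define the gambles
$$g_{ij}:=X-iZ-\phi_{ij}Y,\qquad\text{where}\quad\phi_{ij}:=j+\varepsilon\sum_{k=1}^{i-1}\alpha_{kj}(k-i).$$
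They do not depend on $x$. Since $\phi_{ij}=j+O(\varepsilon)$, these numbers increase strictly with $j$. The forms $g_{ij}$ and $g_{i+1,j}$ are linearly independent, and substitution shows that both vanish on $s_{ij}$.

Also put $g_{i0}:=W$ and $g_{i,n+1}:=-Y$. To each grid point we attach the set
$$G_{ij}:=\{g_{ij},\ g_{i+1,j},\ g_{i,j+1},\ g_{i+1,j+1}\}\qquad(0\le i\le m,\ 0\le j\le n).$$

*Lemma 3 (Convexity of the grid).* Let $x\in\Pi$.

(i) Every $\theta q_{ij}$ is a mass function with $p_d<1$.

(ii) Every gamble in $G_{ij}$ attains its minimum over the grid at $q_{ij}$. ◁

*Proof.* (i) By (4) and (5), all coordinates are nonnegative and $W(q_{ij})$ is nondecreasing in $i$. It is also nondecreasing in $j$, because $W(s_{ij})=j+1+O(\varepsilon)>0$. So $W(q_{ij})\le W(q_{mn})=1/\theta$. Finally, $p_d=O(\varepsilon)$.

(ii) The claim is clear for $W$ and $-Y$. Consider $g_{ij}$ with $1\le j\le n$. Along any row $l$,
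$$g_{ij}(q_{kl}-q_{k-1,l})=\varepsilon L_{kl}(x)\,(k-i).$$
By (4), the row minimum is attained in each of the columns $i-1$ and $i$ that exists. Along such a column $k$,
$$g_{ij}(q_{kl}-q_{k,l-1})=x_l\,(\phi_{il}-\phi_{ij}),$$
so the minimum is attained in rows $j-1$ and $j$. These are the grid points to which $g_{ij}$ was attached. ∎

### 2.5 ADDING CONTINGENT GAMBLES

Let $B:=\{a,b,c\}$. For $2\le i\le N-2$, put
$$f_i:=X-\beta_iY,\qquad\text{where}\quad\beta_i:=X_0+\sigma_i/\theta\ \ge\ 2X_0+1=n+2.$$
If $P$ has mass function $\theta q$, with $q=(X,Y,Z)$ and $\theta Z<1$, Bayes's rule gives
$$P(f_i|B)=\theta R_i(q)-\sigma_i,\qquad\text{where}\quad R_i(q):=\frac{X-X_0-\sigma_iZ+\beta_i(1-Y)}{1-\theta Z}.$$
So minimizing $P(f_i|B)$ amounts to minimizing $R_i$. For $x$ in $\Pi$ and even $k\le N$, (6) yields
$$R_i(q_{kn})=\varepsilon\,\frac{\xi_k-\sigma_i\zeta_k}{1-\eta\zeta_k}.\tag{7}$$

We now discard the points $q_{kn}$ with odd $k<N$ and call all other grid points *retained*. This exposes chords whose directions vary with $x$, and the contingent gambles test those directions.

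*Lemma 4 (Multiplication).* Let $x\in\Pi$.

(i) For even $i$ with $2\le i\le N-2$, the point $q_{in}$ is the unique minimizer of $R_i$ among all $q$ that satisfy $\theta Z<1$ and $g(q)\ge g(q_{in})$ for every $g$ in $G_{in}$.

(ii) For $i=4t-1$, the minimum of $R_i$ over the retained points is attained at $q_{i-1,n}$ or at $q_{i+1,n}$.

(iii) For $i=4t-1$, we have $R_i(q_{i-1,n})=R_i(q_{i+1,n})$ iff $u_t(x)v_t(x)=w_t(x)$. ◁

*Proof.* (i) Let $\gamma:=R_i(q_{in})$, which is $O(\varepsilon)$ by (7). The function $(1-\theta Z)(R_i(q)-\gamma)$ is affine in $q$ and vanishes at $q_{in}$. Its linear part is
$$X-(\sigma_i-\theta\gamma)Z-\beta_iY=(1-\lambda)\,g_{in}+\lambda\,g_{i+1,n}+\nu\cdot(-Y),$$
where
$$\lambda:=\tfrac12-\theta\gamma\in(0,1),\qquad\nu:=\beta_i-(1-\lambda)\phi_{in}-\lambda\phi_{i+1,n}\ge2+O(\varepsilon)>0.$$
This is a strictly positive combination of the three linearly independent members of $G_{in}$. So on the stated set, the function is positive except at $q_{in}$.

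(ii) By (2) and (7), for even $k\le N$,
$$R_i(q_{kn})/\varepsilon=\tfrac12\big((k-i)^2-i^2\big)+O(\varepsilon).$$
The minimum over the retained points of the last row is therefore attained at $k=i-1$ or $k=i+1$, and it is $O(\varepsilon)$.

At a point $q_{kl}$ with $l<n$, the denominator of $R_i$ lies in $(0,1]$. By (1), the numerator is
$$\sum_{j>l}x_j(\beta_i-j)+O(\varepsilon)\ \ge\ 2x_n+O(\varepsilon)=\tfrac12+O(\varepsilon).$$
So these points give larger values.

(iii) By (3) and (7),
$$R_i(q_{i+1,n})-R_i(q_{i-1,n})=\frac{\eta\varepsilon^3\,(u_tv_t-w_t)}{1-\eta\zeta_{i+1}}.\qquad∎$$

### 2.6 IDENTIFYING THE FACE

We use the following blocks:

- the unconditional blocks $G_{ij}$ with $j<n$, and $G_{in}$ with $i<N$ even;
- the unconditional block $G_*:=\{I_c\}\cup G_{Nn}\cup\dots\cup G_{mn}$;
- for each $i=4t-1$, the blocks $\{f_{i-1},f_i\}$ and $\{f_i,f_{i+1}\}$, contingent on $B$.

Let $\mathcal K$ consist of the members of these blocks and the sum of each block. It has $O(mn)$ unconditional gambles and at most $5T$ gambles contingent on $B$. By Lemma 1, every term of the linear functional
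$$\Lambda(\underline P):=\underline P(I_c)+\underline P(W)+\sum_{\text{blocks }G}\Delta_G(\underline P)$$
is nonnegative on $\mathcal C(\mathcal K)$. So $F:=\{\underline P\in\mathcal C(\mathcal K):\Lambda(\underline P)=0\}$ is a face.

*Proposition 1.* Some linear map restricts to a bijection from $F$ onto $\Sigma$. The components of its inverse are ratios of affine functions, and they are affine if $T=0$. For a rational product system, $\mathcal K$, $\Lambda$, and both maps have rational coefficients and are computable in polynomial time. ◁

*Proof.* Let $\underline P\in F$ be the lower envelope of $\mathcal M$. Then $\underline P(I_c)=\underline P(W)=0$, and we can choose a witness for each block. For each retained position $(i,j)$, let $\theta p_{ij}$ be the mass function of the witness for $G_{ij}$. For $j=n$ and $i\ge N$, use the witness for $G_*$.

*The witnesses form a grid.* Since $W\in G_{i0}$, we have $p_{i0}=0$. Witnesses for two blocks that share a gamble give that gamble the same expectation.

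For $1\le j<n$, the sets $G_{i-1,j}$ and $G_{ij}$ share $g_{ij}$ and $g_{i,j+1}$, whose difference is a nonzero multiple of $Y$. All the $G_{in}$ share $-Y$. Hence $Y(p_{ij})$ depends only on $j$. Let $x_j$ be its increment from row $j-1$ to row $j$.

The sets $G_{i,j-1}$ and $G_{ij}$ share $g_{ij}$ and $g_{i+1,j}$, whose common kernel is spanned by $s_{ij}$. So $p_{ij}-p_{i,j-1}=x_js_{ij}$, and $p_{ij}=q_{ij}(x)$ at every retained position.

The vector $x$ is a linear function of $\underline P$, because
$$\theta(x_1+\dots+x_j)=\begin{cases}\underline P(g_{0j})-\underline P(g_{0,j+1})&\text{for }1\le j<n,\\-\underline P(-Y)&\text{for }j=n.\end{cases}\tag{8}$$

*The vector $x$ lies in $\Pi$.* The witness for $G_{0j}$ minimizes $g_{0,j+1}$, so for $1\le j\le n$,
$$0\ge g_{0,j+1}(p_{0j}-p_{0,j-1})=-x_j.$$
Next, $p_{Nn}=\dots=p_{mn}$ by construction. By (5), $\ell_i(x)=0$ for $i>N$, so all $e_k(x)$ vanish.

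Since $I_c\in G_*$ and $\underline P(I_c)=0$, we have $W(q_{Nn}(x))=1/\theta$. In particular $x\neq0$, so $x=\tau x'$ with $\tau>0$ and $x'\in\Pi$. Linearity and (6) give $W(q_{Nn}(x))=\tau/\theta$, so $\tau=1$.

*The vector $x$ lies in $\Sigma$.* The gamble $g_{11}$ pays $-1$ at $d$, whereas $\underline P(g_{11})=0$. So no member of $\mathcal M$ is concentrated on $d$, and Bayes's rule applies to all of them.

Let $i=4t-1$. By Lemma 4(i), the members of $\mathcal M$ that minimize $P(f_{i-1}|B)$ have mass function $\theta q_{i-1,n}$. Likewise, those that minimize $P(f_{i+1}|B)$ have mass function $\theta q_{i+1,n}$. These are therefore the mass functions of the witnesses for $\{f_{i-1},f_i\}$ and $\{f_i,f_{i+1}\}$. Both witnesses minimize $P(f_i|B)$, so Lemma 4(iii) gives $u_t(x)v_t(x)=w_t(x)$.

*Injectivity.* Every component of $\underline P$ is an expectation under a witness, and we have expressed the mass function of every witness as a linear function of $x$. So $x$ determines $\underline P$, by formulas of the stated kind.

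*Surjectivity.* Let $x\in\Sigma$. By Lemma 3(i), we can extend each retained $\theta q_{ij}(x)$ to a full conditional probability. Let $\underline P$ be their lower envelope.

By Lemma 3(ii) and (6), each unconditional block has its grid point as a witness, and $\underline P(I_c)=\underline P(W)=0$. For $i=4t-1$, Lemmas 3(ii) and 4(i) show that $q_{i\pm1,n}$ minimizes $R_{i\pm1}$ over the retained points. By Lemma 4(ii) and (iii), both of these points also minimize $R_i$. So the contingent blocks have witnesses too. Hence $\underline P\in F$, and (8) returns $x$.

Finally, all data are given by explicit rational formulas, and $\varepsilon$ has polynomial bit length. ∎

A continuous bijection between compact sets is a homeomorphism. So Lemma 2 and Proposition 1 give our main result.

*Theorem 1 (Universality).* Let $\Omega=\{a,b,c,d\}$ and $B=\{a,b,c\}$.

(i) For every compact semialgebraic set $S$, there are a domain $\mathcal K$ with conditioning events in $\{\Omega,B\}$, a face $F$ of $\mathcal C(\mathcal K)$, and an affine map that restricts to a homeomorphism from $F$ onto $S$.

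(ii) Every polytope with $k\ge2$ facets is affinely isomorphic to a face of $\mathcal C(\mathcal K)$ for some set $\mathcal K$ of $O(k^2)$ unconditional gambles. ◁

## 3 CONSEQUENCES & LIMITS ANALYZED

We first see what Theorem 1 rules out on four outcomes (§3.1). We then look at two restrictions that avoid these effects: fewer outcomes (§3.2) and conditioning events that hardly overlap (§3.3).

### 3.1 FOUR OUTCOMES

**Extreme points and constraints** A set has a *semidefinite representation* if it is an affine image of the solution set of a linear matrix inequality. This covers every description by finitely many linear constraints, even with auxiliary variables.

*Corollary 1.* With $\Omega$ and $B$ as in Theorem 1, each of the following holds for some domain $\mathcal K$ with conditioning events in $\{\Omega,B\}$.

(i) For any given $r$, the extreme points of $\operatorname{co}\mathcal C(\mathcal K)$ include a semialgebraic set homeomorphic to the $r$-dimensional sphere.

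(ii) For any given real algebraic number $\alpha$, the gambles are rational, but the components of some extreme point of $\operatorname{co}\mathcal C(\mathcal K)$ generate the field $\mathbb Q(\alpha)$.

(iii) The set $\operatorname{co}\mathcal C(\mathcal K)$ has no semidefinite representation. ◁

*Proof.* (i) Let $S$ be the unit sphere in $\mathbb R^{r+1}$. If a point of $F$ is a convex combination, with positive weights, of coherent assessments, then these lie in $F$. Their images coincide by strict convexity of the ball. By injectivity, the assessments coincide as well.

(ii) Define $S=\{\alpha\}$ by the minimal polynomial of $\alpha$ and a closed isolating interval with rational endpoints. Then $F$ is a single point, which is extreme. Its components lie in $\mathbb Q(\alpha)$ by the proof of Lemma 2 and by Proposition 1. Conversely, $\alpha$ is a rational affine function of them.

(iii) Scheiderer (2018) proved that there is a compact convex semialgebraic set $S$ without a semidefinite representation. This $S$ is an affine image of $\operatorname{co}F=\operatorname{co}\mathcal C(\mathcal K)\cap\{\Lambda=0\}$. Affine sections and affine images preserve semidefinite representability. ∎

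**Optimization and correction** Consider two decision problems with rational data:

- *Optimization:* given $\mathcal K$, a linear functional $\Lambda$, and $\gamma$, is there a coherent $\underline P$ with $\Lambda(\underline P)\le\gamma$?
- *Correction:* given $\mathcal K$, an assessment $\underline Q$, and $\gamma$, is there a coherent $\underline P$ with $\|\underline P-\underline Q\|_1\le\gamma$?

Without conditioning, both are linear programs of polynomial size, with one unknown mass function per gamble.

*Corollary 2.* On four outcomes, both problems are $\exists\mathbb R$-complete, even if the only conditioning events are $\Omega$ and $B$. ◁

*Proof.* For membership, quantify existentially over $\underline P$ and $|\mathcal K|$ full conditional probabilities, as in Definition 1.

It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $y=1$, $y+y'=y''$, and $yy'=1$ has a solution with all variables in $[1/2,2]$ (Abrahamsen et al. 2018, Thm. 7). Step 2 of Lemma 2 converts such a system into a product system in polynomial time. By Proposition 1, it is solvable iff $\Lambda(\underline P)\le0$ for some coherent $\underline P$. So optimization is hard.

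To reduce optimization to correction, write $\Lambda(\underline P)=\sum_k\lambda_k\underline P(g_k|A_k)$ with all $\lambda_k\ne0$. By Definition 1, the gambles that do not occur can be dropped from the domain. Replace $g_k$ by $h_k:=|\lambda_k|g_k+c_k$, with constants $c_k$ that make these gambles distinct. Put $\underline Q(h_k|A_k):=\min h_k$ if $\lambda_k>0$, and $\underline Q(h_k|A_k):=\max h_k$ otherwise. For any $\mathcal M$, the distance from $\underline Q$ to the lower envelope on the new domain equals $\Lambda$ of the lower envelope on the old one, plus a known constant. ∎

**The number of gambles** The order $k^2$ in Theorem 1(ii) cannot be improved. Take an $r\times r$ matrix $U$ close to the identity, with positive, algebraically independent entries. The polytope $\{y\ge0:Uy\le1\}$ has $2r$ facets. In any affinely isomorphic copy, expressing the last $r$ facet normals in terms of the first $r$ recovers $U$ up to row and column scalings. So it recovers the $(r-1)^2$ algebraically independent numbers $U_{ij}U_{11}/(U_{i1}U_{1j})$ with $i,j\ge2$.

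For an unconditional domain, $\mathcal C(\mathcal K)$ is a projection of a polytope defined over the field generated by the $4|\mathcal K|$ payoffs. Its faces are then defined over that field too. Comparing transcendence degrees gives $4|\mathcal K|\ge(r-1)^2$.

### 3.2 THREE OUTCOMES

With one outcome fewer, extreme points have bounded complexity, however many gambles are assessed. We have not tried to optimize the constants.

*Theorem 2.* Let $|\Omega|=3$ and allow all conditioning events.

(i) Every extreme point of $\operatorname{co}\mathcal C(\mathcal K)$ is the lower envelope of at most $72$ full conditional probabilities.

(ii) No face of any $\mathcal C(\mathcal K)$ is mapped bijectively onto the $145$-dimensional unit sphere by an affine map.

(iii) The optimization problem can be decided in polynomial time. ◁

*Proof.* (i) An extreme point $\underline P$ lies in $\mathcal C(\mathcal K)$, so it is the lower envelope of a finite set $\mathcal M$. For each of the six ordered pairs of distinct outcomes, let $\mu_{\omega\omega'}$ be the minimum over $\mathcal M$ of $P(\omega|\{\omega,\omega'\})$. Collect one minimizer for each in a set $\mathcal R$. These six minima determine all $\underline P(g|A)$ with $A\ne\Omega$.

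Let $V$ be the polygon of mass functions that satisfy
$$p_\omega\ge\mu_{\omega\omega'}(p_\omega+p_{\omega'})\qquad\text{for all }\omega\ne\omega'.$$
In the plane $\sum_\omega p_\omega=1$, it is defined by nine linear inequalities $h\ge0$, counting nonnegativity. Every $p$ in $V$ extends to a full conditional probability that respects the six bounds: if a pair has probability zero, copy the conditional mass function on it from a member of $\mathcal R$.

Call a possibly degenerate polygon $M\subseteq V$ *admissible* if it contains the mass functions of $\mathcal R$. Let $\underline P_M$ be the lower envelope of $\mathcal R$ together with such extensions of the vertices of $M$. Then $\underline P_M$ is coherent, agrees with $\underline P$ for $A\ne\Omega$, and satisfies $\underline P_M(g)=\min_{p\in M}\sum_\omega p_\omega g(\omega)$. The convex hull $M_0$ of the mass functions of $\mathcal M$ is admissible, and $\underline P_{M_0}=\underline P$.

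Every polygon is a Minkowski sum of points, segments, and triangles (Grünbaum 1967, §15.1). So write $M_0=p_0+D_1+\dots+D_k$, where each $D_j$ has at most three vertices and lies in the plane $\sum_\omega p_\omega=0$. Write the mass function of each $P$ in $\mathcal R$ as $p_0+\sum_jd_{Pj}$, with $d_{Pj}\in D_j$. Consider the polytope of all $t\ge0$ in $\mathbb R^k$ such that
$$\sum_j(t_j-1)=0,\qquad\sum_j(t_j-1)\,d_{Pj}=0,\qquad\sum_j(t_j-1)\min_{D_j}h=0$$
for all $P$ in $\mathcal R$ and all nine $h$. These are at most $1+12+9=22$ scalar equations.

For each such $t$, the polygon $M(t):=p_0+\sum_jt_jD_j$ is admissible. The map $t\mapsto\underline P_{M(t)}$ is affine and sends $(1,\dots,1)$ to $\underline P$. By extremality, it also sends some vertex $t$ to $\underline P$. This vertex has at most $22$ nonzero components, so $M(t)$ has at most $66$ vertices. Adding $\mathcal R$ gives $72$.

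(ii) A full conditional probability on three outcomes is determined by its mass function, unless that is degenerate, in which case one parameter remains. So they form a two-dimensional semialgebraic set. By (i), the extreme points lie in a semialgebraic set of dimension at most $144$. A face as in the statement would have dimension $145$ and, as in Corollary 1(i), consist of extreme points.

(iii) The minimum of a linear functional is attained at an extreme point. So we may search over $72$ full conditional probabilities $P_s$, whose conditional masses form a fixed number of real variables.

The hyperplanes $P_s(g|A)=P_{s'}(g|A)$ divide the space of these variables into polynomially many cells, and the objective is linear on each cell. In a fixed number of variables, these cells can be enumerated, and systems of quadratic equations and inequalities can be decided, in polynomial time (Basu et al. 2006, Ch. 13). ∎

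### 3.3 FAMILIES OF CONDITIONING EVENTS

Finally, we determine when a description by linear constraints and vertices does carry over. The *incidence graph* of a family $\mathcal A$ of distinct nonempty events joins each event to the outcomes it contains. The obstruction below is the classical cyclic product identity for conditional probabilities (Császár 1955).

*Proposition 2.* Let $\Omega$ be any finite possibility space. If the incidence graph of $\mathcal A$ is a forest, then for every domain with conditioning events in $\mathcal A$, the set $\mathcal C(\mathcal K)$ is the product of the polytopes of coherent lower previsions on the individual events. Otherwise, $\mathcal C(\mathcal K)$ is nonconvex for some such domain. ◁

*Proof.* Suppose that the graph is a forest. Strictly positive mass functions on the events of $\mathcal A$ are then the conditionals of a single positive mass function: traverse each tree and rescale each new one to match at the one outcome already weighted. By compactness, arbitrary mass functions on these events come from a single full conditional probability. So finite sets of mass functions on the individual events can be combined freely, which gives the product.

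Now suppose that $\omega_1,A_1,\omega_2,\dots,\omega_k,A_k$ is a cycle, and put $\omega_{k+1}:=\omega_1$. Let the domain consist of all $\pm I_\omega|A_i$ with $\omega\in A_i$. Choose a positive mass function $p$ with $p(A_1)\ne p(A_k)$. Obtain a second one by doubling the weight $w:=p_{\omega_1}$ and renormalizing. The midpoint of the two resulting assessments prescribes a precise positive mass function $q_i$ on each $A_i$.

If this midpoint were coherent, a single full conditional probability would have all the $q_i$ as conditionals. Given $\bigcup_iA_i$, it would assign positive probability to some $A_i$, and hence, going around the cycle, to all of them. This would imply $\prod_iq_i(\omega_i)/q_i(\omega_{i+1})=1$. However, direct calculation gives
$$\prod_{i=1}^k\frac{q_i(\omega_i)}{q_i(\omega_{i+1})}=\frac{\psi(p(A_1))}{\psi(p(A_k))},\qquad\text{where}\quad\psi(s):=\frac{3s+w}{2s+w}.$$
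Since $\psi$ is strictly increasing, this is not $1$. ∎

In particular, if $\Omega\in\mathcal A$, any further event with two or more outcomes can destroy convexity.

## 4 CONCLUSIONS

A description of coherence by finitely many linear constraints and vertices extends to all contingent gambles on a family of events exactly when its incidence graph is a forest. In general, passing to the convex hull does not repair it. Four outcomes and one nontrivial conditioning event already produce, up to homeomorphism, every compact semialgebraic set as a face, and three outcomes do not. Even without conditioning, every polytope appears as a face on four outcomes.

Two restrictions remain. Our construction uses many general gambles, so it says nothing about domains that consist of indicators only. Our hardness results concern exact optimization and correction, and leave open how efficiently these problems can be approximated.
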